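# Turán graphs and the limits of target-layer control in duplex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava, Mucha, Falk, Pasqualetti and Bassett found numerically, in four graph families, that the target layer of a duplex network is hardest to control at intermediate density. We determine how far this observation extends. We use their linear model, with undirected layers, time horizon $t_F$, and a target graph on $N$ nodes whose edges have a common weight $w$. We first compute the least average control energy that any input layer can achieve for a given target. We then maximize this floor over all target graphs, for every $\theta=Nwt_F$. Up to $\theta\approx2.01$, the complete graph is hardest. Beyond that value the hardest target is the Turán graph with $r$ parts, exactly when $r$ divides $N$ and up to $O(N^{-2})$ otherwise. As $\theta$ grows, $r$ falls through every integer and reaches $2$ at $\theta\approx3.96$. Away from the transitions, the Turán graphs remain asymptotically hardest for Erdős–Rényi input layers of small constant density. The proof extends Bollobás's edge–triangle inequality to a class of spectral sums.

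## I. INTRODUCTION

In many layered systems, only one kind of interaction can be manipulated directly. A deeper layer must then be steered through an accessible one. Part of the cost of doing so can be removed by choosing the accessible layer well. The rest is fixed by the wiring of the deep layer.

Early work on multiplex control counted driver nodes. Menichetti *et al.* did so when the layers share their drivers [1], and Pósfai *et al.* when the layers run on different time scales [2]. For single layers, Pasqualetti *et al.* bounded control energy in terms of the number of drivers [3], and Lindmark and Altafini related it to the position of the eigenvalues [4]. Ref. [5] surveys further links between energy and graph structure.

Srivastava *et al.* [6] expressed the optimal energy of a duplex through the spectra of its layers and the alignment of their eigenmodes. In their simulations, targets of intermediate density had the largest average energy, and strongly clustered targets had the smallest. Sampling a few ensembles cannot show how expensive or how cheap a target can be, and to our knowledge these extremes have not been determined.

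Here we find them for the part of the energy that no input layer can remove. Intermediate densities are hardest only above a critical horizon. Above it, the hardest density is quantized to the values $1-1/r$. At any fixed density, the cheapest target is asymptotically a single clique.

The closest mathematical precedent is the theorem of Bollobás that linear combinations of clique counts are maximized by Turán graphs [7], which sharpened a bound of Goodman [8]. We follow his plan of symmetrizing the graph and then balancing its parts. Symmetrization is due to Zykov [9] and its weighted form to Motzkin and Straus [10]; Schelp and Thomason combined it with convexity [11]. A staircase of Turán graphs also occurs in the edge–triangle random graph model [12]. Control energy, however, involves closed walks of every length with coefficients of both signs, so both steps need new arguments. It also differs from the sums of a few leading eigenvalues or singular values studied in Refs. [13, 14].

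Section II formulates the problem and derives the energy floor. Section III gives its extremes, and Section IV the principle behind them. Section V restores the input layer, and Section VI concludes. Proofs are in the Supplemental Material.

## II. FORMULATION

Following Ref. [6], let

$$\dot X^{(1)}=A^{(1)}X^{(1)}+u,\qquad \dot X^{(2)}=\kappa X^{(1)}+A^{(2)}X^{(2)},$$

with real symmetric $N\times N$ layers and $\kappa>0$. Put $Y=t_FA^{(1)}$ and $Z=t_FA^{(2)}$. Denote their orthonormal eigenpairs by $(y_\alpha,\mathbf p_\alpha)$ and $(z_\beta,\mathbf q_\beta)$, in decreasing order, and the alignments by $C_{\alpha\beta}=\mathbf p_\alpha\cdot\mathbf q_\beta$.

Let $E_2^\beta$ be the least value of $\int_0^{t_F}\|u\|^2dt$ that takes the origin to $(0,\mathbf q_\beta)$. As in Ref. [6], the average control energy is $\bar E_2=\sum_\beta E_2^\beta$. We measure energy in units of $E_0=12/(\kappa^2t_F^3)$. The one-mode energy is

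$$\varepsilon(\eta,z)=\frac1{12}\min\Big\{\int_0^1(\psi'^2+\eta\psi^2)\,ds:\ \psi(0)=\psi(1)=0,\ \int_0^1e^{z(1-s)}\psi\,ds=1\Big\}.$$

Its value at $\eta=0$ is

$$g(z)=\frac{z^4e^{-z}}{12(z\sinh z-2\cosh z+2)}=1-z+\frac{13}{30}z^2-\frac1{10}z^3+\cdots. \tag{1}$$

**Proposition 1.** *For all symmetric layers and every $\beta$,*

$$g(z_\beta)\le\Big[\sum_\alpha\frac{C_{\alpha\beta}^2}{\varepsilon(y_\alpha^2,z_\beta)}\Big]^{-1}\le\frac{E_2^\beta}{E_0}\le\varepsilon(\|Y\mathbf q_\beta\|^2,z_\beta)\le\Big(1+\frac{\|Y\mathbf q_\beta\|^2}{\pi^2}\Big)g(z_\beta).$$

Now let the target be a simple graph $G$ with adjacency matrix $A_G$ and edge weight $w>0$. Then

$$Z=\frac{\theta}{N}A_G,\qquad\theta=Nwt_F.$$

Its density is $\rho=2|E(G)|/N^2$. Define

$$F(z)=g(z)-1+z=z^2h(z),\qquad S(G)=\sum_\beta F(z_\beta).$$

Since $\operatorname{tr}Z=0$, Proposition 1 gives, at fixed $\kappa$, $w$ and $t_F$,

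$$\min_{A^{(1)}}\bar E_2=E_0\,[N+S(G)]. \tag{2}$$

We call this the *floor*. It is attained at $A^{(1)}=0$, and no choice of input topology or alignment goes below it. Under the normalization $\|A^{(1)}\|=1$ of Ref. [6], every input layer is within a factor $1+t_F^2/\pi^2$ of it. The term $N$ is common to all targets, so $S(G)$ carries the floor's entire dependence on structure.

We will often use the facts that $\operatorname{tr}Z^2=\theta^2\rho$ and $z_1\ge\theta\rho$. They give

$$\sum_{\beta\ge2}z_\beta^2\le z_1(\theta-z_1)\le\theta^2/4. \tag{3}$$

## III. STRUCTURE AND CONTROL: EXACT LIMITS

### A. The hardest target layer

The Turán graph $T_r$ divides the nodes into $r$ groups of sizes as equal as possible, and joins all pairs in different groups. When $r\mid N$, its density is $1-1/r$ and $S(T_r)$ equals

$$V_r(\theta)=F(\theta-\theta/r)+(r-1)F(-\theta/r).$$

**Theorem 2.** *For each $r\ge2$, the equation $V_r=V_{r+1}$ has a unique solution $\theta_r\in(0,4)$. These solutions decrease strictly to the positive root $\theta_\infty$ of $F'(\theta)=13\theta/30$. Put $\theta_1=\infty$. For every graph $G$ on $N\ge2$ nodes:*

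*(a) If $0<\theta\le\theta_\infty$, then $S(G)\le V_N(\theta)$, with equality for the complete graph.*

*(b) If $\theta_r\le\theta<\theta_{r-1}$, then $S(G)\le V_r(\theta)$. The graph $T_r$ attains this bound when $r\mid N$, and is within $O(N^{-2})$ of it otherwise.*

*(c) If $\theta_r<\theta<\theta_{r-1}$, then the deficit $\mathcal D(G)=V_r-S(G)$ satisfies $|\rho-(1-1/r)|\le C\mathcal D(G)$. It vanishes only when $r\mid N$ and $G=T_r$. If $\mathcal D\to0$ as $N\to\infty$, then $G$ differs from a copy of $T_r$ in $o(N^2)$ edges.*

Here and below, $C$ and implied constants depend only on $\theta$. Numerically, the phases are as follows.

| Range of $\theta$ | Hardest target | Limiting density |
|---|---|---|
| below 2.01 | complete graph | 1 |
| 2.01 to 2.70 | $\dots,T_7,T_6,T_5$ | $\dots,6/7,5/6,4/5$ |
| 2.70 to 3.02 | $T_4$ | 3/4 |
| 3.02 to 3.96 | $T_3$ | 2/3 |
| above 3.96 | $T_2$ | 1/2 |

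The maximum control energy is simpler. Its floor is $E_0g(z_N)$, which by (3) is at most $E_0g(-\theta/2)$. For even $N$, the graph $T_2$ attains this value at every horizon. Neither extreme of the floor requires degree heterogeneity.

### B. The range of energies at a given density

**Corollary 3.** *For every $\theta>0$, we have $S(G)\ge F(\theta\sqrt\rho)$. A clique together with isolated nodes attains this bound up to $O(1/N)$.*

*For $\theta\le4$, the point $(\rho,S(G))$ lies on or below the polygon with vertices $(1-1/r,V_r)$, $r\ge1$. The $r$th vertex is attained when $r\mid N$.*

For comparison, consider an Erdős–Rényi target of fixed density. It has $z_1\to\theta\rho$, and its other eigenvalues tend to zero uniformly [15]. Hence $S\to F(\theta\rho)+\frac{13}{30}\theta^2\rho(1-\rho)$.

At density $1/2$, letting first $N$ and then $\theta$ grow, the cheapest, random and hardest targets therefore have

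$$S\sim\theta/\sqrt2,\qquad S\sim13\theta^2/120,\qquad S\sim\theta^3/48,$$

respectively. The random ensemble misses each extreme of $S$ by an unbounded factor.

## IV. AN EXTREMAL PRINCIPLE FOR SPECTRAL SUMS

In expansion (1), edges raise the floor through $\operatorname{tr}Z^2$ and triangles lower it through $\operatorname{tr}Z^3$. Turán graphs have the fewest triangles for their density, which suggests why they appear. Near the transitions, however, the eigenvalues are not small and the series cannot be truncated. The next theorem handles the whole function.

Square brackets denote divided differences. For example, $\varphi'[0,0,\theta]=(\varphi'(\theta)-\varphi'(0)-\theta\varphi''(0))/\theta^2$.

**Theorem 4.** *Let $\varphi\in C^4[-\theta/2,\theta]$ satisfy $\varphi(0)=0$, $0\le\varphi''''\le M$ and*

$$\gamma:=-2\varphi'[0,0,\theta]>M\theta/4.$$

*Then every graph $G$ on $N$ nodes satisfies*

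$$\operatorname{tr}\varphi(\theta A_G/N)\le\max_{1\le r\le N}\big\{\varphi(\theta-\theta/r)+(r-1)\varphi(-\theta/r)\big\}.$$

Taking $\varphi=cz^2-z^3$ recovers Bollobás's edge–triangle inequality in density form. The function $F$ meets the hypotheses for $\theta\le4$, which covers every transition. We treat longer horizons by comparison with $\theta=4$.

## V. DEPENDENCE ON THE INPUT LAYER

Now fix an input graph $G_1$, also with edge weight $w$. Let $G^*$ be any target that maximizes the actual energy $\bar E_2$ for this input.

**Theorem 5.** *Let $\theta_r<\theta<\theta_{r-1}$.*

*(a) If $G_1$ has density $\rho_1$, then the density of $G^*$ is within $C(\rho_1+N^{-2})$ of $1-1/r$.*

*(b) There is $\rho_0(\theta)>0$ with the following property. Suppose that $0<\rho_1\le\rho_0$ is fixed and $\|A_{G_1}-\rho_1J\|=o(N)$, where $J$ is the all-ones matrix. Then $G^*$ differs from a copy of $T_r$ in $o(N^2)$ edges. For $\theta\ge6$ one may take $\rho_0=1/\theta$. The conclusion also holds if $Nwt_F$ merely converges to $\theta$.*

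Erdős–Rényi input layers satisfy the hypothesis of (b) with probability tending to one [15]. The normalization of Ref. [6] then gives $\theta=t_F/\rho_1$ in the limit. For example, if $t_F=1$ and $\rho_1\le1/6$, the hardest of all target graphs is asymptotically the balanced complete bipartite graph.

## VI. CONCLUSION AND FUTURE DIRECTIONS

We have determined the part of the average control energy that no input layer can remove, and its maximum over target graphs at every horizon, up to rounding of group sizes. For this floor, the peak at intermediate density reported in Ref. [6] exists exactly when $\theta>\theta_\infty$ and $N$ is large. Its position moves through infinitely many jumps.

Several questions remain open. We have not found the maximum at prescribed densities between the Turán values, where the analogous triangle problem was solved by Razborov [16]. Theorem 5(b) does not cover input layers of arbitrary density. Finally, we used the dynamics of Ref. [6] without a leak term. Adding one changes $g$, and the hypotheses of Theorem 4 would have to be checked again.

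---

# Supplemental Material

We use the mean value property $f[t_0,\dots,t_n]=f^{(n)}(\zeta)/n!$, where $\zeta$ lies in the convex hull of the nodes. Nodes may coincide.

## S1. The energy floor

*Proof of Proposition 1.* Put $x(s)=\kappa t_FX^{(1)}(t_Fs)$. The energy is $\frac{E_0}{12}\int_0^1\|x'-Yx\|^2ds$, and the constraints are

$$x(0)=x(1)=0,\qquad\int_0^1e^{Z(1-s)}x\,ds=\mathbf q_\beta.$$

Since $Y$ is symmetric, the cross term is a total derivative. The integral therefore equals $\int(\|x'\|^2+\|Yx\|^2)$.

The trial path $x=\psi\mathbf q_\beta$ gives the third inequality. The fourth follows from $\int\psi^2\le\pi^{-2}\int\psi'^2$.

For the second, put $c_\alpha=\int e^{z_\beta(1-s)}\mathbf p_\alpha\cdot x\,ds$. The constraint implies $\sum C_{\alpha\beta}c_\alpha=1$, and the energy is at least $E_0\sum\varepsilon(y_\alpha^2,z_\beta)c_\alpha^2$. Now apply Cauchy–Schwarz. The first inequality holds because $\varepsilon$ is nondecreasing in $\eta$. ∎

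To obtain (1), integrate the scalar constraint by parts. The constraints become $\int\psi'=0$ and $\int e^{z(1-s)}\psi'=z$. Thus $12g(z)=z^2/\operatorname{Var}(e^{zs})$ for $s$ uniform on $[0,1]$, which is (1).

We record some further properties of $\varepsilon$. It is concave in $\eta$, being a minimum of affine functions. Let $\mathcal G$ be the Dirichlet Green operator of $-\partial_s^2+\eta$. Its kernel is positive and invariant under reflection of $[0,1]$. Then

$$12\varepsilon=\frac1{I_1},\qquad12\,\partial_\eta\varepsilon=\frac{I_2}{I_1^2},\qquad I_n=e^z\!\iint\mathcal G^n(s,s')\cosh\big(z(1-s-s')\big)\,ds\,ds',$$

where $\mathcal G^n(s,s')$ is the kernel of the $n$th power of $\mathcal G$. So $\varepsilon$ is smooth and decreasing in $z$. For $z\ge0$ we have $1\le\partial_z\log I_n\le2$, and hence

$$-3\le\partial_z\log\partial_\eta\varepsilon\le0\qquad(z\ge0). \tag{4}$$

## S2. Properties of the one-mode energy

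**Lemma 6.** *(i) On $[-2,\infty)$ we have $F''>0>F'''$ and $0<F''''<0.28$. Also $F''(4)<1/15$.*

*(ii) The function $h$ is decreasing on $\mathbb R$, and $h(-2)<0.68$. For $x\ge0$, the function $j(x)=-xh'(-x)$ satisfies $j(x)\ge x/15$. Moreover $j(x')\ge j(x)$ whenever $0\le x\le2$ and $x'\ge x$.*

*Proof.* Put $t=z/2$. We use the classical products [17]

$$\frac{\sinh t}{t}=\prod_{\rm I}\Big(1+\frac{z^2}{\omega^2}\Big),\qquad\frac{3(t\cosh t-\sinh t)}{t^3}=\prod_{\rm II}\Big(1+\frac{z^2}{\omega^2}\Big).$$

Family I consists of $\omega=2\pi,4\pi,\dots$. Family II consists of the positive roots of $\tan(\omega/2)=\omega/2$, all of which exceed $8.98$. Comparing coefficients gives $\sum_{\rm I}\omega^{-2}=1/24$ and $\sum_{\rm II}\omega^{-2}=1/40$, with total $1/15$. By (1), $g$ is $e^{-z}$ divided by both products.

First let $z\ge0$. The function $L=-g'/g=1+\sum2z/(z^2+\omega^2)$ satisfies $L\ge1$ and

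$$|L^{(n)}|\le\frac{2\,n!}{15(2\pi)^{n-1}}\qquad(n\ge1).$$

Therefore $g''/g=L^2-L'>0$ and $-g'''/g=L^3-3LL'+L''>0$. Likewise

$$\frac{g''''}g=L^4-6L^2L'+3L'^2+4LL''-L'''\ge L^4\Big(1-\frac45-\frac8{15\pi}-\frac1{5\pi^2}\Big)>0.$$

Also $g''(4)\le e^{-4}[(23/15)^2+2/15]<1/15$.

Next put $\mathcal L=\coth t-1/t$. Logarithmic differentiation of the products gives

$$\mathcal L=\sum_{\rm I}\frac{4z}{z^2+\omega^2},\qquad\frac1{\mathcal L}=\frac3t+\sum_{\rm II}\frac{4z}{z^2+\omega^2}.$$

Expanding the square in $g=t^3(\mathcal L-1+1/t)^2/(3\mathcal L)$ then yields

$$h(z)=\frac5{12}-\frac z{12}+\frac16\sum_\omega\frac{(z-c_\omega)^2}{z^2+\omega^2}, \tag{5}$$

where $c_\omega=0$ in family I and $c_\omega=2$ in family II. Multiplying by $z^2$ and taking partial fractions gives

$$F''''(z)=4\sum_\omega\omega^{-2}\operatorname{Re}\frac{(1+ic_\omega/\omega)^2}{(1+iz/\omega)^5}.$$

Hence $|F''''|\le4(1/15+1/800)<0.28$ on $\mathbb R$.

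For $|z|\le2$, the argument of each fraction has modulus at most $5\arctan(1/\pi)$ in family I and $14/8.98$ in family II. Both are below $\pi/2$, so every term is positive. The signs of $F'''$ and $F''$ on $[-2,0]$ follow by integrating from $0$. This proves (i).

On $[0,\infty)$, the function $h(z)=\int_0^1(1-v)F''(vz)\,dv$ decreases by (i). On the negative axis, (5) gives

$$j(x)=\Big[\frac x{12}+\frac23\sum_{\rm II}\frac{x(\omega^2-x^2)}{(x^2+\omega^2)^2}\Big]+\frac13\sum_\omega\frac{(\omega^2-c_\omega^2)x^2}{(x^2+\omega^2)^2}.$$

Each summand in the bracket has derivative $\operatorname{Re}(\omega+ix)^4/(x^2+\omega^2)^3$, of modulus at most $\omega^{-2}$. So the derivative of the bracket lies in $[1/15,1/10]$. The last term lies in $[0,x^2/45]$ and increases on $[0,2\pi]$.

Thus $j$ increases on $[0,2\pi]$, and $x/15\le j(x)\le x/10+x^2/45$. For $x'\ge2\pi$ we have $j(x')\ge2\pi/15>j(2)$. Finally, integrating $j(x)/x$ gives $h(-2)\le\frac{13}{30}+\frac15+\frac2{45}<0.68$. ∎

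## S3. Symmetrization and balancing

*Proof of Theorem 4.* Let $I=[-\theta/2,\theta]$. We may assume that $\varphi$ is a polynomial. Indeed, replace $\varphi''''$ by its Bernstein approximants on $I$, keep the cubic Taylor polynomial at $0$, and pass to the limit.

For weights $x_i\ge0$ with sum $\theta$, put

$$Z_x=\big(\sqrt{x_ix_j}\,(A_G)_{ij}\big)_{ij},\qquad\Phi_G(x)=\operatorname{tr}\varphi(Z_x).$$

Equal weights give the quantity to be bounded.

The spectrum of $Z_x$ lies in $I$. To see this, take a unit vector $v$, and let $v_\pm\ge0$ be the sums of the positive and negative parts of $\sqrt{x_i}v_i$. Then $v_++v_-\le\sqrt\theta$ and $-2v_+v_-\le v^TZ_xv\le\theta$.

**Step 1: reduction to a clique.** Let $i,j$ be nonadjacent nodes of positive weight, and move weight $t$ from $j$ to $i$. The new matrix has the eigenvalues of $Z_x(1+t\Delta)$, where $\Delta$ is diagonal with entries $1/x_i$ at $i$, $-1/x_j$ at $j$, and zero elsewhere. At $t=0$,

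$$\frac{d^2}{dt^2}\operatorname{tr}(Z_x+tZ_x\Delta)^n=n\sum_{l=1}^{n-1}\operatorname{tr}(Z_x^{l}\Delta Z_x^{n-l}\Delta).$$

Nonadjacency gives $\Delta Z_x\Delta=0$, so the terms $l=1$ and $l=n-1$ vanish. In an eigenbasis of $Z_x$, with eigenvalues $\lambda_\alpha$, the remaining terms give

$$\frac{d^2\Phi_G}{dt^2}=\sum_{\alpha,\beta}\lambda_\alpha^2\lambda_\beta^2\,\varphi'[\lambda_\alpha,\lambda_\beta,0,0]\,\Delta_{\alpha\beta}^2\ge0.$$

This holds at every interior point of the segment, so $\Phi_G$ is convex along it. A maximizer of $\Phi_G$ with minimal support is therefore supported on a clique.

It remains to maximize $\Phi=\Phi_{K_N}$. Take a maximizer and discard its zero weights. If its $r$ weights are equal, its value is the one in the theorem. In general the characteristic polynomial is

$$P(z)=\prod_i(z+x_i)\Big(1-\sum_i\frac{x_i}{z+x_i}\Big).$$

Write $\langle Q\rangle$ for the sum of the residues of $\varphi'Q$. Then $\Phi$ is a polynomial in the coefficients of $P$, and $\partial\Phi=\langle-\partial P/P\rangle$.

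**Step 2: at most one weight is below the maximum.** Choose any three weights $x_1,x_2,x_3$ such that $x_1$ is a largest weight overall. Let $e_1,e_2,e_3$ be their elementary symmetric functions, and write $\Phi_2,\Phi_3$ for the derivatives of $\Phi$ in $e_2,e_3$. Direct expansion gives

$$-\frac{\partial_{e_3}P}P=\frac{\prod_{i\ge2}(z+x_i)}{P(z)}\cdot\frac{2+\sum_{i\ge4}x_i/(z+x_i)}{(z+x_2)(z+x_3)}.$$

The matrix $Z_x$ is a positive rank-one perturbation of $-\operatorname{diag}(x)$. Since $x_1$ is largest, the numbers $-x_i$ with $i\ge2$ interlace its eigenvalues. The first factor is therefore a convex combination of the functions $1/(z-\lambda_\alpha)$. Hence $\Phi_3$ is an average of

$$2\varphi'[\lambda_\alpha,-x_2,-x_3]+\sum_{i\ge4}x_i\,\varphi'[\lambda_\alpha,-x_2,-x_3,-x_i].$$

All nodes lie in $I$, because $x_i\le\theta/2$ for $i\ge2$. Since $\varphi''''\ge0$, the first term is nondecreasing in each node. Thus

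$$\Phi_3\le-\gamma+\frac M6(\theta-x_1-x_2-x_3)<0. \tag{6}$$

Suppose $x_2,x_3<x_1$. Then $\prod_{i\le3}(t-x_i)+\epsilon$ has three positive roots for small $\epsilon>0$. Using these roots as weights keeps $e_1,e_2$ fixed and lowers $e_3$. By (6) this raises $\Phi$, a contradiction.

**Step 3: the remaining configuration.** Suppose there are $k$ weights equal to $a$ and one weight $b$, with $0<b<a$. Vary one pair $(a,b)$ at fixed sum, and let $p$ be its product. Since $P$ is affine in $p$, we have $\Phi_{pp}=\langle(\partial_pP/P)^2\rangle$.

If $k=1$, then $P=z^2-p$ and $\Phi_{pp}=\varphi'[\sqrt p,\sqrt p,-\sqrt p,-\sqrt p]\ge0$. The maximum is therefore also attained at $p=0$ or $p=\theta^2/4$, which are the cases $r=1,2$.

Let $k\ge2$. Then $P=(z+a)^{k-1}(z-\lambda)(z-\mu)$, where $\lambda>0>\mu$ are the roots of $z^2-(k-1)az-kab$. We find

$$-\frac{\partial_pP}P=\frac{z+ka}{(z+a)(z-\lambda)(z-\mu)}=\frac1{z-\mu}\Big(\frac{1+\sigma}{z-\lambda}-\frac\sigma{z+a}\Big),\qquad\sigma=\frac{(k-1)a}{\lambda+a}.$$

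Since $\lambda\ge(k-1)a$, we have $\sigma\le1-1/k$. Squaring produces three divided differences, each in $[0,M/6]$. Only the cross term has a negative coefficient, so

$$\Phi_{pp}\ge-2\Big(1-\frac1k\Big)\Big(2-\frac1k\Big)\frac M6. \tag{7}$$

Use the triple $(a,a,b)$ to define $\Phi_2,\Phi_3$. Stationarity gives $0=\Phi_p=\Phi_2+a\Phi_3$.

Let $\mathcal H$ be the Hessian form of $\Phi$ in the weights. The direction $d$ that moves unit weight from one $a$ to $b$ has $\mathcal H(d)=(a-b)^2\Phi_{pp}$. Along $(a+t,a-t,b)$, the change in $\Phi$ is

$$-t^2(\Phi_2+b\Phi_3)+O(t^4)=t^2(a-b)\Phi_3+O(t^4).$$

By symmetry, $\mathcal H(v)=(a-b)\Phi_3\|v\|^2$ for every zero-sum vector $v$ supported on the $k$ equal weights.

Let $\bar d$ be the average of $d$ over permutations of these weights. Symmetry gives $\mathcal H(d)=\mathcal H(\bar d)+\mathcal H(d-\bar d)$, and $\|d-\bar d\|^2=1-1/k$. Using (6), (7) and $a\le\theta/k$,

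$$\frac{\mathcal H(\bar d)}{(a-b)(1-1/k)}=\frac{(a-b)\Phi_{pp}}{1-1/k}-\Phi_3\ge\gamma-\frac{Ma}6\Big(k+2-\frac2k\Big)\ge\gamma-\frac{M\theta}4>0.$$

This contradicts maximality. ∎

## S4. The transitions

Here we prove Theorem 2(a,b) for $\theta\le4$, and Corollary 3.

Since $F'=g'+1\le1$, Lemma 6 gives

$$-2F'[0,0,\theta]\ge-2F'[0,0,4]\ge\frac{37}{120}>0.28.$$

So Theorem 4 applies with $M=0.28$, and $S(G)\le\max_{r\le N}V_r$. Note that $V_1=0<V_2$.

For $0\le y\le1/2$, put $x=\theta y$ and $\ell=\theta-x$, and define

$$W(\theta,y)=(1-y)^2h(\ell)+y(1-y)h(-x).$$

Then $V_r=\theta^2W(\theta,1/r)$.

*The function $W$ is strictly concave in $y$.* Write $\theta^2W=F(\ell)+\ell q(x)$, where $q(x)=F(-x)/x$. We have $q''(x)=\int_0^1v^2|F'''(-vx)|\,dv$. Hence $\frac15\le q''\le\frac15+0.07x$ and $q'\ge\frac{13}{30}+\frac x5$. Therefore

$$\partial_y^2W=F''(\ell)-2q'+\ell q''\le F''(\ell)+\frac\ell5-\frac{13}{15}.$$

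The right side is convex in $\ell$, zero at $0$, and negative at $4$ by Lemma 6. It is thus negative on $(0,4]$.

*The mixed derivative $\partial_y\partial_\theta W$ is positive.* Indeed,

$$\partial_\theta W=-\theta^{-3}\int_0^\ell s(\ell-s)|F'''(s)|\,ds+y^2(1-y)\int_0^1v(1-v)|F'''(-vx)|\,dv.$$

The first term has positive derivative in $y$, and the second is nondecreasing in $y$.

It follows that $(V_r-V_{r+1})/\theta^2$ increases strictly with $\theta$. It is negative near $0$, because $W(0,y)=\frac{13}{30}(1-y)$. At $\theta=4$, formula (1) gives

$$V_2=g(2)+g(-2)-2=3.801\ldots,\qquad V_3=g(\tfrac83)+2g(-\tfrac43)-3=3.792\ldots.$$

Concavity then gives $V_r(4)>V_{r+1}(4)$ for all $r\ge2$. So $\theta_r$ exists and is unique.

At $\theta_r$, strict concavity gives $V_{r+1}>V_{r+2}$, so $\theta_{r+1}<\theta_r$. By Rolle's theorem, the limit of the $\theta_r$ is a zero of $\partial_yW(\theta,0)=\frac{13}{30}-F'(\theta)/\theta$. This function increases strictly from $-\frac{13}{30}$, so the limit is $\theta_\infty$.

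The signs of $V_r-V_{r+1}$ now give the bounds in (a) and (b). If $T_r$ has group sizes $N_i$, then $S(T_r)=\Phi(x)$ with $\varphi=F$ and $x_i=\theta N_i/N$. For every $\theta$, this function of $x$ is smooth and symmetric, hence stationary at equal weights. Rounding therefore costs $O(N^{-2})$.

*Proof of Corollary 3.* Every $z_\beta$ is at most $\theta\sqrt\rho$, and $h$ decreases. So $S\ge\theta^2\rho\,h(\theta\sqrt\rho)=F(\theta\sqrt\rho)$. A clique on $n$ nodes has $S=F(\theta(n-1)/N)+(n-1)F(-\theta/N)$, which is within $O(1/N)$ of this bound.

For the upper bound, apply Theorem 4 to $F-cz^2$ for every real $c$. This places $(\rho,S)$ under the concave envelope of the points $(1-1/r,V_r)$. The polygon through them is already concave. At vertices $r\ge3$ this follows from concavity of $W$. At $r=2$ it follows because $W/(1-y)=(1-y)h(\ell)+yh(-x)$ increases with $y$. ∎

In particular, the first side of the polygon gives

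$$S(G)\le2\rho V_2(\theta)\qquad(\theta\le4). \tag{8}$$

## S5. Long horizons

Let $\theta=2m>4$, and write $\mathcal D_\theta=V_2(\theta)-S(G)$. The numbers $s_\beta=z_\beta/m$ do not depend on $\theta$. They satisfy $\sum s_\beta^2=4\rho$ and $s_1\ge2\rho$. By (3), $|s_\beta|\le1$ for $\beta\ge2$.

Since $F'$ is increasing and strictly concave on $[0,\infty)$, the number $\nu=2F'(m)/(mF'(2))$ lies in $(0,1)$. Define

$$R(s)=\frac{F(ms)}{m^2}-\nu\frac{F(2s)}4=s^2[h(ms)-\nu h(2s)].$$

Then $R'(1)=0$. Put $\delta=R(-1)$ and $\delta'=h(-m)-h(-2)$. By Lemma 6,

$$\delta'\ge(m-2)/15,\qquad\delta-\delta'\ge(1-\nu)h(0)>0.$$

For $s\ge0$, monotonicity of $h$ and $F''$ gives $R(s)\le(\delta-\delta')s^2$ and $R''(s)\le2(\delta-\delta')$. The latter implies

$$R(s_1)\le R(1)+(\delta-\delta')(s_1-1)^2.$$

For $0<t\le1$, Lemma 6(ii) gives

$$h(-m)-h(-mt)=\int_t^1j(mv)\frac{dv}v\ge\nu\int_t^1j(2v)\frac{dv}v=\nu[h(-2)-h(-2t)].$$

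Thus $R(-t)\le\delta t^2$.

Summing these bounds over the spectrum gives $\sum R(s_\beta)\le R(1)+R(-1)-\delta'B$, where

$$B=2(s_1-2\rho)+(s_1-1)^2+\sum_{\beta\ge2}(s_\beta)_+^2\ge0.$$

By S4, $\mathcal D_4\ge0$. Also $\nu m^2/4\ge m/2$. We conclude that

$$\mathcal D_\theta\ge\frac m2\,\mathcal D_4+m^2\delta'B\ge0. \tag{9}$$

This completes the proof of Theorem 2(b). ∎

## S6. Stability

*Proof of Theorem 2(c).* By (9), we may assume $\theta\le4$. The value $V_r$ exceeds every other $V_s$ by a gap that is uniform in $s$.

Apply Theorem 4 to $F\pm\epsilon z^2$ and $F\pm\epsilon z^3$. For a small fixed $\epsilon$, the hypotheses persist and $r$ is still optimal. With $\rho_*=1-1/r$ and $\tau=\operatorname{tr}A_G^3/N^3$, we obtain

$$|\rho-\rho_*|+|\tau-\rho_*(2\rho_*-1)|\le C\mathcal D.$$

Let $v_G$ be the variance of the degrees divided by $N^2$. Let $\chi$ be the average of $A_{ij}(1-A_{ik})(1-A_{jk})$ over all triples, where $A=A_G$. Expanding the product gives Goodman's identity [8],

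$$\tau-\rho(2\rho-1)=2v_G+\chi.$$

Hence

$$v_G+\chi\le C\mathcal D. \tag{10}$$

If $\mathcal D=0$, nonadjacency is transitive and $G$ is regular of density $\rho_*$. So $G=T_r$ and $r\mid N$.

Suppose $\mathcal D\to0$. Let $U_i$ be the set of non-neighbours of $i$, including $i$. By (10), for all but $o(N)$ nodes, $U_i$ has size $N/r+o(N)$ and spans $o(N^2)$ edges. For all but $o(N^2)$ edges $ij$, we have $|U_i\cap U_j|=o(N)$.

Greedy selection gives $\Omega(N^r)$ cliques of size $r$ among these typical nodes. Only $o(N^r)$ of them contain an exceptional edge. For any other such clique, the $r$ sets $U_i$ partition the nodes, up to $o(N)$ errors, into nearly equal and nearly independent groups. Since $\rho\to\rho_*$, all but $o(N^2)$ pairs between groups are edges. ∎

## S7. The effect of the input layer

*Proof of Theorem 5(a).* Here $\operatorname{tr}Y^2=\theta^2\rho_1$. By Proposition 1, $\bar E_2/E_0$ exceeds $N+S(G)$ by at most $g(-\theta/2)\theta^2\rho_1/\pi^2$. Comparing $G^*$ with $T_r$ gives $\mathcal D(G^*)\le C(\rho_1+N^{-2})$. Apply Theorem 2(c). ∎

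*Proof of Theorem 5(b).* Put $a=\theta\rho_1$, let $\mathbf e$ be the constant unit vector, and let $n_\beta=(\mathbf e\cdot\mathbf q_\beta)^2$. By hypothesis, $Y^2=y_1^2\mathbf p_1\mathbf p_1^T+H$, where

$$y_1\to a,\qquad\|\mathbf p_1-\mathbf e\|\to0,\qquad H\succeq0,\qquad\|H\|\to0,\qquad\operatorname{tr}H\le C.$$

Define $\Gamma(\eta,z)=\varepsilon(\eta,z)-g(z)$, $b(z)=\partial_\eta\varepsilon(0,z)$ and $H_\beta=\mathbf q_\beta^TH\mathbf q_\beta$. Uniformly in the target graph,

$$\sum_\beta H_\beta b(z_\beta)=b(0)\operatorname{tr}H+O(\|H\|_F\|Z\|_F)=b(0)\operatorname{tr}H+o(1).$$

Concavity gives $\Gamma(\eta+\eta',z)\le\Gamma(\eta,z)+\eta'b(z)$. The upper bound in Proposition 1 therefore yields

$$\bar E_2(G)/E_0\le\Lambda-\mathcal D(G)+\Xi(G)+o(1), \tag{11}$$

where

$$\Lambda=N+V_r+\Gamma(a^2,\theta\rho_*)+b(0)\operatorname{tr}H,\qquad\Xi(G)=\sum_\beta\Gamma(a^2n_\beta,z_\beta)-\Gamma(a^2,\theta\rho_*).$$

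For $G=T_r$, use the harmonic-mean bound in Proposition 1. Since $C_{11}^2\to1$, it gives $E_2^1/E_0\ge\varepsilon(a^2,\theta\rho_*)-o(1)$. For $\beta\ge2$, bound the term $\alpha=1$ using $\varepsilon\ge g$, and expand the others in $y_\alpha^2=o(1)$. This gives $E_2^\beta/E_0\ge g(z_\beta)+(b(z_\beta)-o(1))H_\beta$, uniformly in $\beta$. Hence

$$\bar E_2(T_r)/E_0\ge\Lambda-o(1). \tag{12}$$

Changing $\theta$ by $o(1)$ changes $S$ and $\Xi$ by $o(1)$, uniformly in $G$. So (11) and (12) also hold when $Nwt_F\to\theta$.

It now suffices to prove that, for all large $N$ and every $G$,

$$\Xi(G)\le\tfrac34\mathcal D(G). \tag{13}$$

Indeed, (11)–(13) force $\mathcal D(G^*)\to0$, and Theorem 2(c) applies.

*Small $a$.* Smoothness of $\Gamma$ gives $\Xi\le Ca^2(|z_1-\theta\rho_*|+1-n_1)$.

The graph $T_r$ has only one positive eigenvalue. So if $\mathcal D$ is small and $N$ is large, Theorem 2(c) and Weyl's inequality give $z_2\le\theta\rho-\theta/8$. We also have

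$$\sum_\beta n_\beta(z_\beta-\theta\rho)^2=\theta^2v_G,\qquad0\le z_1-\theta\rho=\sum_\beta n_\beta(z_1-z_\beta)\le2\theta(1-n_1).$$

With (10) and Theorem 2(c), these give $|z_1-\theta\rho_*|+1-n_1\le C\mathcal D$. When $\mathcal D$ is not small, the same bound holds after enlarging $C$. Thus $\Xi\le Ca^2\mathcal D$, which proves (13) for small $a$.

*The case $\theta=2m\ge6$ and $a\le1$.* Here $r=2$ and $\Gamma(\eta,z)\le\eta g(z)/\pi^2$. By (4), $-3/\pi^2\le\partial_z\Gamma(a^2,z)\le0$ for $z\ge0$. Hence

$$\pi^2\Xi\le3(m-z_1)_++\sum_{\beta\ge2}n_\beta g(z_\beta). \tag{14}$$

By (8) and $V_2(4)>2$, we have $(m-z_1)_+\le\frac m2\mathcal D_4$.

Since $s_1-2\rho=\sum n_\beta(s_1-s_\beta)$, the quantity $B$ of S5 satisfies

$$B\ge\sum_{\beta\ge2}n_\beta B_\beta,\qquad B_\beta=1+s_1^2-2s_\beta+(s_\beta)_+^2.$$

Recall that $s_1\ge|s_\beta|$. If $s_\beta\ge0$, then $B_\beta\ge1/2$ and $g(z_\beta)\le1$. If $s_\beta=-t<0$, then $B_\beta\ge(1+t)^2$ and $g(z_\beta)\le1+t\,g(-m)$. Since $g(-m)\ge4$, both cases give

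$$\frac{g(z_\beta)}{B_\beta}\le1+\frac{g(-m)}4=\frac{5+m}4+\frac{m^2}4\big(h(-2)+\delta'\big)\le7m^2\delta'.$$

The last step uses $m\ge3$, $h(-2)<0.68$ and $\delta'\ge1/15$. Now (14) and (9) give $\Xi\le7\mathcal D/\pi^2$, which implies (13). ∎
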